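# A Short Proof of the Main Theorem on Dynamic Pay-Per-Action Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the mechanism of Nazerzadeh, Saberi and Vohra for repeatedly selling an item to agents whose values evolve independently and are discovered only on consumption. Their main theorem assumes a proper learning algorithm and two conditions on the exploration rate. It concludes that the mechanism is asymptotically individually rational and incentive compatible, and that it asymptotically matches the second-price auction in welfare and revenue. We give a short proof. Every paid sale is exactly a second-price auction on a suitable vector of estimates, and one lemma about such auctions yields all four conclusions. As in the original proof, properness (more samples do not increase the expected error) is applied to the random sample sets that the mechanism generates. We show that the theorem is false if properness is required of nonrandom sets only.

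## 1 Introduction

We consider a seller who has one item in each period and a fixed group of buyers. A buyer learns what an item is worth only after receiving it, and she may then misreport what she learned. Nazerzadeh, Saberi and Vohra (2013), henceforth NSV, designed a mechanism that sometimes gives the item away and otherwise sells it on the basis of estimated values. They assume a proper learning algorithm, estimation errors that are small relative to the value of the free items, and free items whose value is small relative to second-price revenue. Their main theorem then gives four asymptotic guarantees:

1. A truthful agent does not lose by participating.
2. If the others are truthful, an agent gains a vanishing fraction of her utility by lying.
3. The welfare is that of the second-price auction.
4. The revenue is that of the second-price auction.

The original proof has separate arguments for overcharging, deviations, welfare and revenue. The argument for deviations is the longest. It couples a truthful run with a deviating run, classifies periods by the runs in which the agent wins, and tracks the estimates of both runs. A further complication throughout is that prices are revised after the sale.

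Our proof rests on two observations. First, a revised price is still an ordinary second price, for a vector of bids assembled from the mechanism's estimates. Second, the two runs need not be compared with each other. Each can be compared with the second-price auction on the true expected values, whose outcome does not depend on any report. The coupling and its cases disappear, and all four guarantees follow by summing one lemma over time.

**Organization** Sections 1.1 and 1.2 describe the application and earlier work. Sections 2 and 3 recall the model and the mechanism. Section 4 states the theorem and explains how properness must be read. Section 5 contains the entire proof. Section 6 gives two extensions, and Section 7 concludes.

### 1.1 Applications to Online Advertising

In pay-per-action advertising, the item is an advertising slot and its value is the profit from a user's action, such as a purchase. Only the advertiser sees this profit, so the publisher must price the slot from her reports. Our proof shows that, up to estimation error, an advertiser who manipulates these reports faces the same incentives as a bidder in a sealed-bid second-price auction.

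### 1.2 Related Work

We separate work on this mechanism from work that shares our tools.

The model, the mechanism and Theorem 1 are due to NSV; a preliminary version is Nazerzadeh et al. (2008). Our references to their numbering follow the manuscript of September 24, 2012. The closest later analysis we know is that of Robertson and Koyejo (2023), who treat a contextual variant with binary feedback and no price revision. They also compare two runs, and they split the periods into three cases.

Our Lemma 4 is the dominance argument of Vickrey (1961) with error terms, and we regard it as folklore. Kandasamy et al. (2023) measure each agent's utility against her VCG utility, for fixed values and a different mechanism. Landolt et al. (2025) reduce the approximate truthfulness, individual rationality and efficiency of a learned VCG mechanism to bounds on the learning error. Our contribution is the exact reduction in Lemma 3, the resulting proof of Theorem 1, and Proposition 2. The phenomenon behind that proposition, that adaptive sampling changes the behavior of an estimator, is well known; see Nie et al. (2018) and Shin et al. (2019).

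## 2 Definitions and Notation

The number of agents $n\ge2$ is fixed. Agent $i$ has an integrable value $u_{it}\ge0$ in period $t$. The value processes are independent across agents and are unaffected by the allocation. Let $\mu_{it}=E[u_{it}\mid u_{i1},\dots,u_{i,t-1}]$, and let $\gamma_t$ be the second-highest of $\mu_{1t},\dots,\mu_{nt}$.

We write $x_{it}$ for the indicator that $i$ receives item $t$, and $p_{it}$ for her payment in period $t$. The recipient observes her value and makes a report, which may depend on anything she has seen so far. She is *truthful* if she always reports the value observed. The allocation in period $t$ depends only on earlier values and on independent randomization, so under any strategies

$$E[x_{it}u_{it}]=E[x_{it}\mu_{it}].\tag{1}$$

The utility of $i$ up to time $T$ is $E\sum_{t\le T}(x_{it}u_{it}-p_{it})$. Let $U_i(T)$ be this utility when everyone is truthful. Let $\widetilde U_i(T)\ge U_i(T)$ be its supremum over the strategies of $i$ when the others are truthful.

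**Individual Rationality:** This holds asymptotically if $\liminf_T U_i(T)\ge0$ for every $i$.

**Incentive Compatibility:** This holds asymptotically if $\widetilde U_i(T)/U_i(T)\to1$ for every $i$.

**Efficiency and Revenue:** With all agents truthful, let $W(T)=E\sum_{t\le T}\sum_i x_{it}\mu_{it}$ and $R(T)=E\sum_{t\le T}\sum_i p_{it}$. The second-price benchmarks are

$$W^*(T)=E\sum_{t\le T}\max_i\mu_{it},\qquad R^*(T)=E\sum_{t\le T}\gamma_t .$$

For a vector $c\in\mathbb R^n$, put $\bar c_i=\max_{j\ne i}c_j$. For a number $a$, put $a^+=\max\{a,0\}$.

## 3 The Mechanism

A learning algorithm $\mathcal L$ turns the reports of agent $j$ from a set $S$ of periods into an estimate $\widehat\mu_{jt}[S]$ of $\mu_{jt}$. We write $\widehat\mu_{jt}(s)$ for the estimate based on all her reports before period $s$.

In period $t$, the mechanism $\mathcal M$ *explores* with a predetermined probability $\eta(t)$, giving the item for free to a uniformly random agent. Otherwise it *exploits*, giving the item to an agent $w$ who maximizes $\widehat\mu_{wt}(t)$. Let $y_{it}$ indicate that $i$ receives item $t$ through exploitation.

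The price of that item is revised as reports arrive. At the horizon $T$ it equals

$$q_t=\min\Big\{\max_{j\ne w}\widehat\mu_{jt}(t),\ \max_{j\ne w}\widehat\mu_{jt}(T)\Big\},\qquad\text{and}\qquad \sum_{t\le T}p_{it}=\sum_{t\le T}y_{it}q_t.\tag{2}$$

This is the payment rule in equation (2) of NSV. Their pseudocode settles accounts less often, and Section 6.1 covers that version.

## 4 Main Result

Let $S_{jt}$ be the set of periods before $t$ in which $j$ received the item through exploration. With estimates computed from true values, define

$$\Delta_t=\max_j\big|\widehat\mu_{jt}[S_{jt}]-\mu_{jt}\big|.$$

This quantity does not depend on anyone's strategy.

The algorithm is *proper* if additional true samples do not increase its expected error:

$$E\big|\widehat\mu_{jt}[S']-\mu_{jt}\big|\le E\big|\widehat\mu_{jt}[S]-\mu_{jt}\big|\qquad\text{for } S\subseteq S'.\tag{3}$$

NSV apply (3) to the sample sets generated by the mechanism when at most one agent deviates, and we use the term in the same sense. Let $j$ be truthful. Take $S=S_{jt}$, and let $S'$ consist of all periods before $s\ge t$ in which $j$ received the item. Then

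$$E\big|\widehat\mu_{jt}(s)-\mu_{jt}\big|\le E[\Delta_t].\tag{4}$$

This is the bound in their inequality (11), and it is all we use of properness.

**Theorem 1 (NSV)** *Let $\mathcal L$ be proper in the above sense. Suppose that for every agent $i$, as $T\to\infty$,*

$$(C1)\qquad E\sum_{t\le T}\Delta_t=o\Big(E\sum_{t\le T}\eta(t)\mu_{it}\Big).$$

*Then $\mathcal M$ is asymptotically individually rational and asymptotically incentive compatible. Suppose also that*

$$(C2)\qquad E\sum_{t\le T}\eta(t)\max_i\mu_{it}=o\big(R^*(T)\big).$$

*Then $W^*(T)/W(T)\to1$ and $R^*(T)/R(T)\to1$.*

As usual, $f=o(g)$ means that $g$ is eventually positive and $f/g\to0$.

### 4.1 An Example

NSV's definition of properness does not say whether the sets in (3) may be random, although their proof needs this. The next result shows that the weaker reading cannot support the theorem. It is proved in Appendix A and is not used in Section 5.

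**Proposition 2** *There is a two-agent instance with bounded values in which (3) holds for all nonrandom sets and $(C1)$ and $(C2)$ hold, but all four conclusions of Theorem 1 fail.*

## 5 Analysis

Fix the horizon $T$. We first show that each sale is a second-price auction.

**Lemma 3** *Let $t\le T$ be an exploitation period with winner $w$. Whatever the reports, there is a vector $c$ with $c_j\in\{\widehat\mu_{jt}(t),\widehat\mu_{jt}(T)\}$ for all $j$, such that $c_w\ge\bar c_w=q_t$.*

**Proof:** Let $s\in\{t,T\}$ attain the minimum in (2). Put $c_w=\widehat\mu_{wt}(t)$, and $c_j=\widehat\mu_{jt}(s)$ for $j\ne w$. Then $\bar c_w=q_t\le\max_{j\ne w}\widehat\mu_{jt}(t)\le c_w$. □

The next lemma bounds the effect of inaccurate bids. The upper bound in part (a) does not involve the agent's own error, so it also applies to an agent who lies.

**Lemma 4** *In a second-price auction with values $v$ and bids $c$, let $w$ be the winner, and let $g_i=\mathbf 1\{i=w\}(v_i-\bar c_i)$ be the payoff of $i$. Put $e_j=|c_j-v_j|$ and $e=\sum_je_j$. Then:*

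*(a) $-e\le g_i-(v_i-\bar v_i)^+\le\sum_{j\ne i}e_j$ for every $i$.*

*(b) The welfare $v_w$ is within $e$ of the highest value, and the price $\bar c_w$ is within $e$ of the second-highest value.*

**Proof:** Agent $i$ faces the price $\bar c_i$, so her best possible payoff is $(v_i-\bar c_i)^+$. She misses it only if $\bar c_i$ lies weakly between $v_i$ and $c_i$, and then she misses it by $|v_i-\bar c_i|\le e_i$. Thus

$$(v_i-\bar c_i)^+-e_i\le g_i\le(v_i-\bar c_i)^+.\tag{5}$$

Part (a) follows because $|\bar c_i-\bar v_i|\le\sum_{j\ne i}e_j$.

For (b), any $j\ne w$ has $c_j\le c_w$, so $v_j-v_w\le e_j+e_w\le e$. Also, $\bar c_w$ is the second-highest bid, and moving every coordinate of a vector by at most $e$ moves its second-highest coordinate by at most $e$. □

**Proof of Theorem 1:** In each exploitation period $t\le T$, apply Lemma 4 to the values $v_j=\mu_{jt}$ and the bids of Lemma 3. There

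$$e_j\le|\widehat\mu_{jt}(t)-\mu_{jt}|+|\widehat\mu_{jt}(T)-\mu_{jt}|.$$

By (4), the sum of the $e_j$ over these periods and over the truthful agents has expectation at most

$$D=2n\,E\sum_{t\le T}\Delta_t .$$

Define

$$F_i=\frac1n\,E\sum_{t\le T}\eta(t)\mu_{it},\qquad V_i=E\sum_{t\le T}(1-\eta(t))\Big(\mu_{it}-\max_{j\ne i}\mu_{jt}\Big)^+\ge0 .$$

Neither quantity depends on the reports. By (1) and (2), the utility of $i$ under any strategy is $F_i+E\sum_{t\le T}y_{it}(\mu_{it}-q_t)$, that is, $F_i$ plus the expected sum of her payoffs $g_i$.

Now sum Lemma 4(a), recalling that the decision to explore is independent of the values. Use the lower bound when everyone is truthful, and the upper bound when $i$ plays an arbitrary strategy against truthful opponents. This gives

$$F_i+V_i-D\ \le\ U_i(T)\ \le\ \widetilde U_i(T)\ \le\ F_i+V_i+D.\tag{6}$$

Condition $(C1)$ says that $D=o(F_i)$. Hence $U_i(T)\ge(1-o(1))F_i$, which is eventually positive, and $0\le\widetilde U_i(T)-U_i(T)\le2D=o(U_i(T))$. This proves individual rationality and incentive compatibility.

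Finally, let everyone be truthful, and put $L=E\sum_{t\le T}\eta(t)\max_i\mu_{it}$. In an exploration period, the welfare, the price (zero) and both benchmarks lie in $[0,\max_i\mu_{it}]$. In the other periods, Lemma 4(b) applies. Therefore

$$|W(T)-W^*(T)|\le L+D,\qquad |R(T)-R^*(T)|\le L+D.\tag{7}$$

Since $D=o(F_i)$ and $F_i\le L$, condition $(C2)$ gives $L+D=o(R^*(T))$. As $R^*(T)\le W^*(T)$, both ratios tend to 1. □

## 6 Extensions

### 6.1 Other Settlement Times

In Figure 2 of NSV, an agent's account is updated only when she wins an exploitation period. The date $T$ in the formula for $q_t$ is then replaced by $\tau_t\in[t,T]$, the last such period up to $T$ for the winner of item $t$. Put $\tau_t=t$ in exploration periods.

The proof holds word for word with $\widehat\mu_{jt}(\tau_t)$ in place of $\widehat\mu_{jt}(T)$, provided properness is applied to the samples held at time $\tau_t$. Taking $\tau_t=t$ throughout shows that Theorem 1 also holds if prices are never revised.

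### 6.2 Individual Rationality against Arbitrary Opponents

Inequality (5) gives $g_i\ge-e_i$, which involves only the agent's own error. Hence, in any run in which $i$ is truthful and (4) holds for her, her utility is at least $F_i-2E\sum_{t\le T}\Delta_t$. Under $(C1)$ this is eventually positive, however many other agents lie.

## 7 Discussion and Open Problems

**Finite horizons:** Inequalities (6) and (7) hold for every $T$ and use neither $(C1)$ nor $(C2)$. They bound the gain from lying by $4nE\sum_{t\le T}\Delta_t$. Lemma 12 of NSV states this bound without the factor $n$. Its proof uses (4) with a maximum over agents inside the expectation, while we use (4) one agent at a time. Since $n$ is fixed, the difference does not affect Theorem 1.

**Adaptive samples:** The proof is unchanged if the right side of (4) is multiplied by a constant. It would be useful to have a simple condition on $\mathcal L$ under which (3) for nonrandom sets implies this weaker form of (4). Proposition 2 shows that some condition is needed.

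## A Omitted Proof

**Proof of Proposition 2:** Agent 2 always has value $3/2$, and the algorithm always estimates it as $3/2$. The values of agent 1 are independent and uniform on $[0,2)$, so $\mu_{1t}=1$. Let $\eta(t)=1$ for $t=4,9,16,\dots$, and let $\eta(t)=0$ otherwise.

Put $\sigma_t=1$ if the $t$-th binary digit of $u_{11}/2$ is 1, and $\sigma_t=-1$ otherwise. These are independent fair signs, and the algorithm can read them from agent 1's report in period 1. Let $A_t$ be the set of non-squares less than $t$, and let $\delta_t=2^{-|A_t|}$. Define

$$\widehat\mu_{1t}[S]=\begin{cases}1+\delta_t&\text{if }1\notin S,\\ 1+\sigma_t&\text{if }1\in S\text{ and }S\cap A_t=\{k\in A_t:\sigma_k=1\},\\ 1&\text{otherwise.}\end{cases}$$

For a nonrandom $S$ containing 1, the second case has probability $\delta_t$. So the expected error is $\delta_t$ for every nonrandom $S$, and (3) holds with equality for such sets.

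Period 1 is not an exploration period, so $\Delta_t=\delta_t$, which is summable. Moreover, $\sum_{t\le T}\eta(t)=\Theta(\sqrt T)$ and $R^*(T)=T$. Thus $(C1)$ and $(C2)$ hold.

Suppose both agents are truthful. Agent 1 wins period 1, since her estimate is $1+\delta_1=2$. By induction, in each non-square period $t$ her estimate is $1+\sigma_t$, and she wins exactly when $\sigma_t=1$. Later reports do not change this estimate. She pays $3/2$ when she wins, and agent 2 pays 0 otherwise. Hence

$$U_1(T)\sim-\tfrac14T,\qquad W(T)\sim\tfrac54T,\qquad R(T)\sim\tfrac34T,$$

whereas $W^*(T)=\tfrac32T$ and $R^*(T)=T$. So the conclusions on individual rationality, welfare and revenue fail.

If agent 1 instead reports 0 in period 1, the algorithm reads every sign as $-1$, and she never wins another exploitation period. Hence $\widetilde U_1(T)\ge-1/2$, and $\widetilde U_1(T)/U_1(T)$ does not tend to 1. □
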